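\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hmargin=3cm,vmargin=3.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exact Recovery Thresholds for Log-Scale Shrinkage Priors\\ in Bayesian Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global-local shrinkage priors are widely used when a regression has more predictors $p$ than observations $n$. We determine how many observations such a prior needs in order to recover $s$ non-zero coefficients, for random designs and unknown noise variance. The answer depends only on the tail slopes of the distributions of the logarithms of the scale parameters. For a tree-structured hierarchy with log-concave log-scale distributions, let $d$ be $s$ plus the capacity of a minimum cut of the tree, with the slopes as edge capacities. If $n>d$, the posterior recovers the coefficients to within a multiple of the noise level, uniformly in their size. If $n<d$, it fails however small the noise. For the horseshoe and horseshoe+ the threshold is $n=2s$.

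We then show that the adaptive log-$t$ prior of Schmidt and Makalic needs only $n>s$, which is the best possible. When $p/n\to\infty$ and $s/n\to q\in(0,1)$, the minimax error exceeds the noise level by the factor $(p/n)^{q/(1-q)+o(1)}$. The log-$t$ posterior median attains this exponent without knowledge of the sparsity, the signal size or the variance. No fixed log-concave log-scale prior with log-linear tails attains it. The exponent of the horseshoe is $q/(1-2q)$ for $q<1/2$, and is infinite otherwise.
\end{abstract}

\section{Introduction}

In the sparse regression problem we observe
\begin{equation}\label{eq:model}
y=X\beta^0+\sigma_0\varepsilon,
\end{equation}
where $X$ is an $n\times p$ matrix with $n\le p$, and we wish to estimate a vector $\beta^0$ that has at most $s$ non-zero entries, or is close to such a vector. A standard Bayesian approach combines a normal likelihood with the global-local hierarchy (Polson and Scott, 2010)
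\begin{equation}\label{eq:GL}
\beta_j\mid\lambda_j,\tau,\sigma\sim N(0,\lambda_j^2\tau^2\sigma^2),\qquad \log\lambda_j\sim f,\qquad \tau\sim C^+(0,1),\qquad \sigma\sim d\sigma/\sigma .
\end{equation}
The half-Cauchy prior on $\tau$ is sometimes truncated to $(0,1)$. Many choices of $f$ have been proposed, including the horseshoe (Carvalho et al., 2010) and the horseshoe+ (Bhadra et al., 2017). They are usually designed so that the marginal prior of $\beta_j$ has a pole at the origin (Property I) and heavy tails (Property II).

Schmidt and Makalic (2018) observed that the standard choices of $f$ are log-concave, and that the pole and the tails are governed by the slopes of $\log f$ at $\pm\infty$. They proposed the log-$t$ prior, for which both slopes vanish, and gave simulation evidence that an adaptive version performs well across levels of sparsity and signal strength. Their work raises the question of what the slopes mean for estimation. In particular, is there a problem that the log-$t$ prior solves and the horseshoe does not?

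The usual asymptotic theory does not settle this. In the multiple means problem a wide class of heavy-tailed priors attains the same rate (van der Pas et al., 2016; Ghosh and Chakrabarti, 2017). In regression, Song and Liang (2017) obtain one near-optimal rate for all polynomially tailed priors. They assume $s\log p=o(n)$, polynomially bounded coefficients and a tuned global scale. Such results do not locate the point at which a prior stops working. For the lasso that point is known exactly (Donoho and Tanner, 2009; Donoho et al., 2011). To our knowledge, no corresponding theorem has been available for the posterior distribution of a global-local hierarchy.

\subsection{Our Contribution}

We show that the log-scale slopes determine the number of observations that a prior needs. For the hierarchy (\ref{eq:GL}), with left slope $a$ and right slope $b$, the threshold is
\begin{equation}\label{eq:star}
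d=s+\min\{\,bs,\;1+(a\wedge1)(p-s)\,\}.
\end{equation}
This is a special case of a minimum cut formula that also covers grouped and multilevel hierarchies (Theorem~\ref{thm:threshold}). The result is non-asymptotic. It allows correlated and non-Gaussian designs, and it requires neither exact sparsity nor any bound on the coefficients.

We next prove a bound that is explicit in $p/n$ (Theorem~\ref{thm:anyp}). It shows that the threshold of the adaptive log-$t$ prior is $n=s$. Finally, when $p/n\to\infty$ and $s$ is proportional to $n$, we compute the exact error exponent of each global-local prior together with the minimax exponent (Theorem~\ref{thm:exponent}). The log-$t$ prior is optimal, and the priors with log-linear tails lose a power of $p/n$.

\section{Log-Scale Hierarchies}\label{sec:hier}

Write $\beta_j=\sigma\tau\lambda_jZ_j$ with $Z_j$ standard normal. Then $\log|\beta_j/\sigma|$ is the sum of a shared term $\log\tau$ and a local term $\log|\lambda_jZ_j|$. More generally, take a rooted tree with leaves $1,\dots,p$, and attach an independent variable $\xi_\ell$ with log-concave density $f_\ell$ to each edge $\ell$. Set
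\[
\log|\beta_j/\sigma|=\sum_{\ell\text{ on the path from the root to }j}\xi_\ell ,
\]
give the $\beta_j$ independent symmetric signs, and let $\sigma\sim d\sigma/\sigma$. The edge ending at leaf $j$ always carries a variable of the form $\log|\lambda_jZ_j|$, so that $\beta$ is normal given the scales. The left and right slopes of an edge are
\[
a_\ell=\lim_{x\to\infty}\frac{-\log f_\ell(-x)}{x},\qquad b_\ell=\lim_{x\to\infty}\frac{-\log f_\ell(x)}{x},
\]
and lie in $(0,\infty]$. They determine which exponential moments of $\xi_\ell$ are finite. Hence, if $\log\lambda_j$ has slopes $(a,b)$, the leaf edge has slopes $(a\wedge1,b)$.

We call the hierarchy \emph{regular} if:
\begin{enumerate}
\item the $f_\ell$ come from a fixed finite collection;
\item a slope is infinite only when $f_\ell$ vanishes on the corresponding side of zero, as when $\tau\le1$;
\item the depth of the tree, and $1+b_\ell$ for every leaf edge, are at most a constant $H$.
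\end{enumerate}
Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on the component densities of the prior and on the fixed quantities $H$, $K$ and $\eta$. They never depend on $n$, $p$, $S$, $\beta^0$, $\sigma_0$ or $t$. The operations $\vee$, $\wedge$ and $|\cdot|$ act coordinatewise.

\subsection{The Cut Dimension}

A \emph{cut} for $S\subseteq\{1,\dots,p\}$ is a set $V$ of vertices that excludes the root and whose leaves are exactly $S$. Direct the edges away from the root, and define
\[
{\rm cap}(V)=\sum_{\ell\text{ entering }V}b_\ell+\sum_{\ell\text{ leaving }V}a_\ell,\qquad d(S)=|S|+\min_V{\rm cap}(V).
\]
We call $d(S)$ the \emph{cut dimension} of $S$. The choice $V=S$ shows that $d(S)\le H|S|$.

Let $\pi$ be the prior density of $\beta$ given $\sigma=1$, and put $m(\sigma,\beta)=\sigma^{-p}\pi(\beta/\sigma)$. Let $t^S\beta$ denote $\beta$ with its coordinates in $S$ multiplied by $t$.

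\begin{proposition}\label{prop:prior}
For a regular hierarchy, vectors $\beta,\beta'$ with positive entries, $t\ge1$ and $\eta\in(0,1)$:
\begin{enumerate}
\item[(i)] $\pi$ is even and non-increasing in each $|\beta_j|$, and $\pi(\one)\ge C^{-p}$;
\item[(ii)] $m(\sigma,\beta)\,m(\sigma',\beta')\le m(\sigma\vee\sigma',\beta\vee\beta')\,m(\sigma\wedge\sigma',\beta\wedge\beta')$;
\item[(iii)] $\pi(t^S\beta)\ge t^{-d(S)}\pi(\beta)$;
\item[(iv)] $\pi(t^S\one)\le C^p\,t^{-(1-\eta)d(S)}$.
\end{enumerate}
\end{proposition}

Thus $d(S)$ is the rate at which the prior density decays when the coefficients in $S$ grow together. Part (ii) will allow us to treat coefficients of very different magnitudes one level at a time.

\subsection{Cut Dimensions of Standard Shrinkage Priors}

The tree of (\ref{eq:GL}) has one internal vertex, and the edge carrying $\log\tau$ has right slope one. A cut either omits this vertex, at cost $bs$, or contains it, at cost $1+(a\wedge1)(p-s)$. This gives (\ref{eq:star}) and Table~\ref{tab:d}. If $\tau$ is truncated to $(0,1)$, only the first cut is finite and $d=(1+b)s$.

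\begin{table}[ht]
\centering
\begin{tabular}{lccc}\toprule
Prior & $a\wedge1$ & $b$ & Cut dimension\\ \midrule
Horseshoe, horseshoe+ & $1$ & $1$ & $\min\{2s,\,p+1\}$\\
Student-$t_\nu$ on $\beta_j$ & $1$ & $\nu$ & $\min\{(1+\nu)s,\,p+1\}$\\
Beta prime $(a_0,b_0)$ on $\lambda_j^2$ & $2a_0\wedge1$ & $2b_0$ & $s+\min\{2b_0s,\,1+(2a_0\wedge1)(p-s)\}$\\
Log-Laplace with scale $\psi$ & $1/(\psi\vee1)$ & $1/\psi$ & $s+\min\{s/\psi,\,1+(p-s)/(\psi\vee1)\}$\\
Bayesian lasso & $1$ & $\infty$ & $p+1$\\ \bottomrule
\end{tabular}
\caption{Cut dimension of a set of $s\ge1$ coefficients under (\ref{eq:GL}). The Bayesian lasso is not regular, and is discussed after Corollary~\ref{cor:fixed}.\label{tab:d}}
\end{table}

As a further example, the grouped horseshoe (Xu et al., 2016) inserts a half-Cauchy scale for each of several disjoint groups. Suppose that $\tau\le1$ and that group $k$ has $p_k$ members, of which $s_k$ lie in $S$. Then $d(S)=\sum_k\min\{2s_k,\,p_k+1\}$. A group scale therefore almost halves the cost of a large dense group, and never increases the cost of a sparse one.

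\subsection{The Adaptive Log-$t$ Prior}

In the adaptive log-$t$ prior, $\log\lambda_j$ given $\psi$ has a Student-$t$ distribution with $\alpha>0$ degrees of freedom and scale $\psi$. The parameters $\tau$ and $\psi$ are independent and half-Cauchy. Schmidt and Makalic (2018) truncate $\tau$ to $(0,1)$. Unless stated otherwise we truncate $\psi$ to $(0,1)$ as well; Theorem~\ref{thm:anyp} also covers their version. Let $g_\psi$ be the density of $\lambda_jZ_j$ given $\psi$.

\begin{proposition}\label{prop:logt}
We have $g_1(z)\asymp z^{-1}(1+\log z)^{-\alpha-1}$ for $z\ge1$, and $\psi^\alpha g_1\le g_\psi\le Cg_1$ for $0<\psi\le1$.
\end{proposition}

The first statement is the tail estimate of Schmidt and Makalic (2018, Theorem 4). The second shows that $\psi^\alpha$ can play the role of the slab weight in a spike-and-slab prior.

\section{Discussion and Theoretical Results}

We scale the design so that its columns have length of order one. Let $W=[\sqrt n\,X,\ \varepsilon]$. We assume that the rows $W_i$ are independent and that, for some $K\ge1$ and every unit vector $\nu\in\mathbb R^{p+1}$,
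\begin{equation}\label{eq:design}
\langle W_i,\nu\rangle\text{ has a density bounded by }K,\qquad \E\exp(\langle W_i,\nu\rangle^2/K^2)\le2 .
\end{equation}
This holds, for example, for centred Gaussian rows whose covariance has eigenvalues bounded away from zero and infinity. The posterior is always computed from the normal likelihood, which need not be correct. We write $\Pi$ for the prior measure of $(\beta,\sigma)$ and $\Pi(\cdot\mid y)$ for the posterior given $(X,y)$. Expectations of posterior probabilities are taken over $W$.

Our first result reduces the posterior to a calculation with the prior alone. Put $h=\beta-\beta^0$ and
\[
R=(\sigma_0^2+\|h\|^2/n)^{1/2},\qquad D=\sigma\vee R,\qquad v_S=\sigma\vee\|\beta_{S^c}\|_\infty .
\]
To handle the improper prior near $\sigma=0$ we use the weight $w(z)=\{1+\log^+(1/z)\}^{-2}$. It is non-decreasing, equals one for $z\ge1$, and satisfies $w(z)\le3w(z/2)$.

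\begin{proposition}\label{prop:reduce}
Let $\sigma\sim d\sigma/\sigma$, and let $\beta/\sigma$ have any proper prior that does not depend on $\sigma$. Then the posterior is almost surely proper. For $|S|<n$, $\kappa\ge1$ and a Borel set $\cA$, define
\[
N_\cA(u)=\int_{\cA\cap\{D\le u\}}w(v_S/u)\,d\Pi,\qquad I=\int_{\{R\le\kappa\sigma\}}\sigma^{-n}\,d\Pi .
\]
Then, with $C$ and $c$ depending only on $K$ and $\kappa$,
\begin{equation}\label{eq:reduce}
\E\,\Pi(\cA\mid y)\le C^n\left\{\frac{\log^2(ep)}{I}\int_{\sigma_0}^\infty N_\cA(u)\,u^{-n-1}du\right\}^{c}.
\end{equation}
\end{proposition}

For a regular hierarchy, the numerator and denominator of (\ref{eq:reduce}) are controlled by the same non-decreasing function,
\[
\Psi(u)=\pi\big(\one\vee|\beta^0|/u\big).
\]

\begin{proposition}\label{prop:mass}
Consider a regular hierarchy with $p\le Hn$. Let $v=v_\emptyset$ and $\kappa^2=1+H$. For $u>0$ and $0<\delta\le1$,
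\[
\int_{\{\sigma\le\delta u\}}e^{-\|h\|_1/u}\,w(v/u)\,d\Pi\le C^nJ(\delta)\Psi(u),\qquad I\ge\int_{\sigma_0}^\infty\Psi(u)\,u^{-n-1}du .
\]
Here $J(\delta)=\int_{\{\sigma\le\delta,\,v\le1\}}w(v)\,d\Pi$ satisfies $J(1)=1$ and $J(\delta)\to0$ as $\delta\to0$.
\end{proposition}

These bounds explain the threshold. Improving the resolution $u$ by a factor $t$ gains a factor $t^n$ in likelihood. It costs $t^{|S|}$ in prior mass to locate the large coefficients more precisely, and a further $t^{{\rm cap}(V)}$ to separate their scales from those of the other coefficients and the noise. The posterior continues to sharpen while $d(S)<n$.

\subsection{The Recovery Threshold}

For a set $S$, define
\[
r_S=(\sigma_0^2+\|\beta^0_{S^c}\|^2/n)^{1/2},\qquad \mu_S=\min_{j\in S}|\beta_j^0| .
\]
Thus $r_S$ is the noise level obtained by treating the coefficients outside $S$ as noise.

\begin{theorem}\label{thm:threshold}
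Consider a regular hierarchy with $n\le p\le Hn$. The following hold for every $\beta^0\in\mathbb R^p$, $\sigma_0>0$, $S$ and $t\ge1$.
\begin{enumerate}
\item[(i)] If $\Delta=n-d(S)>0$, then
\[
\E\,\Pi\big(\|\beta-\beta^0\|>t\sqrt n\,r_S\mid y\big)\le C^n(\Delta\,t^{\Delta})^{-c}.
\]
\item[(ii)] If $d(S)\ge(1+\eta)n$ with $\eta>0$, then
\[
\E\,\Pi\big(\|\beta-\beta^0\|\le\sqrt n\,\mu_S/t\mid y\big)\le C^n\,t^{-cn}.
\]
\end{enumerate}
\end{theorem}

Part (i) contains no term that grows with the size of the coefficients in $S$. Part (ii) does not involve $\sigma_0$, so reducing the noise does not help. When the dimensions are fixed, $\eta$ may be taken as small as we please and the threshold is exact.

\begin{corollary}\label{cor:fixed}
Fix $n\le p$, a regular hierarchy, the distribution of $W$, and a vector $\beta^0$ with support $S$. Let $\sigma_0\to0$. If $n>d(S)$, the posterior contracts to $\beta^0$ at rate $\sigma_0$. If $n<d(S)$, the posterior is inconsistent, and so is the posterior mean whenever it exists.
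\end{corollary}

The corollary also applies to the Bayesian lasso in (\ref{eq:GL}), as explained at the end of its proof. Since $d=p+1>n$, that prior cannot recover even one coefficient as the noise vanishes.

Theorem~\ref{thm:threshold} describes dense vectors as well as sparse ones. Let $|\beta^0|_{(1)}\ge|\beta^0|_{(2)}\ge\cdots$ be the ordered magnitudes, and fix $\eta\in(0,1/2)$. Under the horseshoe, for every $\beta^0$ and with expected posterior probability at least $1-e^{-n}$,
\begin{equation}\label{eq:half}
c\,n\,|\beta^0|^2_{(\lceil(1/2+\eta)n\rceil)}\;\le\;\|\beta-\beta^0\|^2\;\le\;C\Big(n\sigma_0^2+\sum_{j>(1/2-\eta)n}|\beta^0|_{(j)}^2\Big).
\end{equation}
In this sense the horseshoe learns the largest $n/2$ coefficients and no more.

Formula (\ref{eq:star}) also clarifies the roles of Properties I and II. The term $bs$ comes from the tails, and the term $(a\wedge1)(p-s)$ comes from the pole. Only the smaller of the two matters, so they are alternative routes to recovery. A merely logarithmic pole does not move the threshold: the horseshoe has the same threshold as a Cauchy prior on $\beta_j$.

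\subsection{Arbitrarily Many Predictors and the Log-$t$ Prior}

We now remove the restriction $p\le Hn$, and write $\Lambda=p/n$. We consider two classes of priors:
\begin{enumerate}
\item[(a)] the hierarchy (\ref{eq:GL}), with $\tau$ truncated or not, where $f$ is a fixed log-concave density with right slope $b\in(0,\infty)$;
\item[(b)] the adaptive log-$t$ prior, for which we set $b=0$.
\end{enumerate}
In both cases let $\bar b=\max\{1,b/2\}$.

\begin{theorem}\label{thm:anyp}
Let $\eta>0$ and $|S|=s$, and suppose that $\Delta=n-(1+b+\eta)s>0$. Under (a) or (b), for every $p\ge n$, $\beta^0\in\mathbb R^p$, $\sigma_0>0$ and $t\ge1$,
\[
\E\,\Pi\big(\|\beta-\beta^0\|>t\sqrt n\,r_S\mid y\big)\le C^n\left\{\frac{\Lambda^{(\bar b+\eta)s+C}}{\Delta\,t^{\Delta}}\right\}^c .
\]
If $\psi$ is not truncated in (b), the same bound holds with $\Lambda$ replaced by $\Lambda\log^{\alpha+1}(e+\|\beta^0\|_\infty/r_S)$.
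\end{theorem}

For fixed dimensions, the log-$t$ posterior therefore contracts at rate $\sigma_0$, uniformly over $s$-sparse vectors, as soon as $n\ge s+1$. If $\psi$ is not truncated, it contracts at each such vector with at most a logarithmic loss. No procedure succeeds with $n\le s<p$. Indeed, take $X$ Gaussian and put standard normal coefficients on either of two supports of size $s$. The two noiseless distributions of $(X,y)$ are then mutually absolutely continuous.

When $p\le Hn$, the log-$t$ posterior satisfies the upper bound in (\ref{eq:half}) with the sum restricted to $j>(1-\eta)n$. It learns twice as many coefficients as the horseshoe.

\subsection{Minimax Error Exponents}

The advantage of the log-$t$ prior persists below the threshold of the horseshoe. Suppose that $W$ has independent standard normal entries, and let
\[
n\to\infty,\qquad s/n\to q\in(0,1),\qquad \Lambda=p/n\to\infty .
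\]
The growth of $\Lambda$ may be arbitrarily slow or fast. The \emph{exponent} of a sequence of estimators $\hat\beta$ is the infimum of those $\gamma>0$ for which
\[
\sup_{\|\beta^0\|_0\le s,\ \sigma_0>0}\Prb\big(\|\hat\beta-\beta^0\|>\sqrt n\,\sigma_0\Lambda^\gamma\big)\to0 .
\]
We study the coordinatewise posterior median, which is the estimator that Schmidt and Makalic (2018) use with the log-$t$ prior.

\begin{theorem}\label{thm:exponent}
In this setting:
\begin{enumerate}
\item[(i)] every sequence of estimators has exponent at least $q/(1-q)$, even if $s$ and $\sigma_0$ are known;
\item[(ii)] the adaptive log-$t$ posterior median has exponent $q/(1-q)$, for every $\alpha>0$;
\item[(iii)] under a prior of class (a), the posterior median has exponent
\[
\frac{\bar b\,q}{1-(1+b)q}
\]
if $(1+b)q<1$, and has infinite exponent otherwise.
\end{enumerate}
\end{theorem}

The exponent in (iii) exceeds $q/(1-q)$ for every $b>0$ and every $q$. For example, at $q=1/4$ the log-$t$ and horseshoe exponents are $1/3$ and $1/2$. At $q=2/5$ they are $2/3$ and $2$. The optimal prior has no hyperparameter that depends on $n$, $p$ or $s$.

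\subsection{Comparison with Earlier Results}

For Gaussian designs, the lasso threshold for $s/n$ rises from zero to one as $n/p$ does (Donoho and Tanner, 2009; Donoho et al., 2011). The horseshoe threshold is always $1/2$, so neither method dominates the other. Nagano and Hukushima (2022) derived a different phase boundary for the horseshoe by the non-rigorous replica method. Their calculation concerns a posterior mode with $\tau=1$, whereas ours concerns the posterior distribution with $\tau$ and $\sigma$ unknown.

It is known that about $s$ observations can suffice for other procedures. Wu and Verd\'u (2012) prove stable recovery when the distribution of the coefficients is known, and Jalali and Poor (2017) construct universal decoders. Wipf and Rao (2004) relate the noiseless optimum of sparse Bayesian learning to the sparsest solution. The upper bound in (\ref{eq:half}) is a posterior version of instance optimality in probability (Cohen et al., 2009).

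Verzelen (2012) showed that the minimax risk grows exponentially in $s\log(p/s)/n$, with unmatched constants in the exponent. Theorem~\ref{thm:exponent} identifies the constant when $s$ is proportional to $n$. Its part (i) uses an entropy comparison of the kind made by Reeves and Gastpar (2013) for support recovery. Guo et al. (2024) give the sharp minimax risk in the opposite regime, $s\log(p/s)=o(n)$.

The count $(1+b)s$ has a classical precedent. A Student-$t_\nu$ likelihood degenerates when more than a fraction $\nu/(1+\nu)$ of the observations can be fitted exactly (Kent and Tyler, 1991; Fern\'andez and Steel, 1999). Proposition~\ref{prop:reduce} combines the prior mass ratio method (Ghosal et al., 2000; Castillo, 2008) with an average over the design, as in potential-theoretic proofs of projection theorems (Hunt and Kaloshin, 1997). The cut dimension plays a role similar to that of the learning coefficient of Watanabe (2009).

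\section{Future Work}

Several questions are not answered by these results.
\begin{itemize}
\item Our upper bounds do not go below the level $\sqrt n\,\sigma_0$. They are therefore not rate-optimal when $s\log(p/s)=o(n)$.
\item We have not treated the boundary case $n=d(S)$, deterministic designs, or known variance. The last of these can change the threshold, because unexplained signal can no longer be absorbed into $\sigma$.
\item Overlapping groups do not form a tree, and Proposition~\ref{prop:prior}(ii) may fail for them. It would be useful to know what replaces the minimum cut.
\item All of the theorems concern the exact posterior. They do not imply that a Gibbs sampler reaches it in polynomial time, particularly when $s$ is close to $n$.
\end{itemize}

\section*{Appendix: Proofs}

Since $v_S$ is $\sigma$ times a variable whose distribution does not depend on $\sigma$, the image of $\Pi$ under $v_S$ is $dv/v$. As $\int_0^1w(z)\,dz/z=1$, we have
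\begin{equation}\label{eq:haar}
\int_{\{v_S\le zu\}}w(v_S/u)\,d\Pi=1+\log z\qquad(z\ge1,\ u>0).
\end{equation}

\medskip\noindent{\em Proof of Proposition \ref{prop:prior}}. The density $\pi$ is a mixture of products of centred normal densities, which gives symmetry and monotonicity. There are at most $Hp$ non-leaf edges. Restrict each of their variables to a fixed bounded interval of probability at least $1/2$. The sums along paths are then bounded. The leaf densities are positive and continuous, so $\pi(\one)\ge C^{-p}$.

Give each vertex $i$ the height $x_i$ equal to $\log\sigma$ plus the sum of the variables on its path. The root has height $\log\sigma$ and leaf $j$ has height $\log|\beta_j|$. Then
\begin{equation}\label{eq:heights}
m(\sigma,\beta)=\prod_{j=1}^p\frac1{2|\beta_j|}\int\prod_{\ell=(i\to i')}f_\ell(x_{i'}-x_i)\,dx,
\end{equation}
where the integral is over the heights of the internal vertices.

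A non-negative function $F$ is called ${\rm MTP}_2$ if $F(x)F(x')\le F(x\vee x')F(x\wedge x')$. This property is preserved by products and by integrating out coordinates (Karlin and Rinott, 1980). Log-concavity of $f_\ell$ makes $f_\ell(x_{i'}-x_i)$ an ${\rm MTP}_2$ function, and (ii) follows.

Log-concavity also gives $f_\ell(x+z)\ge e^{-b_\ell z}f_\ell(x)$ and $f_\ell(x-z)\ge e^{-a_\ell z}f_\ell(x)$ for $z>0$. Raise the heights of all vertices of a minimum cut $V$ by $\log t$. The new integrand in (\ref{eq:heights}) is at least $t^{-{\rm cap}(V)}$ times the old one, and the prefactor is multiplied by $t^{-|S|}$. This proves (iii).

For (iv), take $\sigma=1$ and let $Y=\sum_\ell(b_\ell\xi_\ell^++a_\ell\xi_\ell^-)$, with $\infty\cdot0=0$. By regularity, $\E e^{(1-\eta)Y}\le C^p$. Consider the event that $t/e\le|\beta_j|\le t$ for $j\in S$ and $|\beta_j|\le1$ for $j\notin S$. By (i), its probability is at least $t^{|S|}\pi(t^S\one)$.

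On this event $\{i:x_i>z\}$ is a cut for $S$ whenever $0<z<\log t-1$. Edge $\ell$ enters this set for a range of $z$ of length at most $\xi_\ell^+$, and leaves it for a range of length at most $\xi_\ell^-$. Integrating the capacity over $z$ gives $Y\ge(d(S)-|S|)(\log t-1)$. Markov's inequality and $d(S)\le Hp$ now give
\[
t^{|S|}\pi(t^S\one)\le C^p\,t^{-(1-\eta)(d(S)-|S|)},
\]
which implies (iv). \hfill$\Box$

\medskip\noindent{\em Proof of Proposition \ref{prop:logt}}. The function $2e^xg_\psi(e^x)$ is the convolution of
\[
f_\psi(x)=c_\alpha\psi^\alpha(\psi^2+x^2/\alpha)^{-(\alpha+1)/2}
\]
with the density of $\log|Z|$, which is at most $Ce^{-|x|}$. The ratio $f_1(x-z)/f_1(x)$ and its reciprocal are at most $C(1+|z|)^{\alpha+1}$. For $\psi=1$ the convolution is therefore of the same order as $f_1$ on all of $\mathbb R$. For $\psi\le1$ we have $f_\psi\ge\psi^\alpha f_1$ everywhere, and $f_\psi\le Cf_1$ outside $[-1,1]$. The mass of $f_\psi$ in $[-1,1]$ contributes at most $Ce^{-|x|}\le Cf_1(x)$ to the convolution. \hfill$\Box$

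\medskip\noindent{\em Proof of Proposition \ref{prop:reduce}}. Write the likelihood as $L=\sigma^{-n}\exp(-\|y-X\beta\|^2/2\sigma^2)$, and put $\tilde L=\sigma^{-n}\exp(-\|y-X\beta\|^2/4\sigma^2)$. The residual $y-X\beta$ is $W$ applied to the vector $(-h/\sqrt n,\sigma_0)$, which has length $R$. Its coordinates are independent, with densities bounded by $K/R$. Hence
\begin{equation}\label{eq:anneal}
\E\tilde L\le\min\{1/\sigma,\,CK/R\}^n\le(C/D)^n .
\end{equation}
Fix $x\ge0$. We discard three events, each of probability at most $e^{-x}$.

\emph{The denominator.} Note that $0<I<\infty$, since $R\le\kappa\sigma$ forces $\sigma\ge\sigma_0/\kappa$; if $I=0$ the bound (\ref{eq:reduce}) is vacuous. Let $Y$ be the average of $\|y-X\beta\|^2/(KR)^2$ under the probability measure $I^{-1}\sigma^{-n}1\{R\le\kappa\sigma\}\,d\Pi$. Jensen's inequality and (\ref{eq:design}) give $\E e^Y\le2^n$, so $\Prb(Y>n+x)\le e^{-x}$. When $Y\le n+x$, Jensen's inequality also gives
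\begin{equation}\label{eq:evidence}
\int L\,d\Pi\ge I\exp\{-K^2\kappa^2(n+x)/2\}.
\end{equation}

\emph{A restricted singular value.} Let $M^2=K^2n(p+1)e^x$. Markov's inequality for the Frobenius norm gives $\Prb(\|W\|>M)\le e^{-x}$. Let $E\subset\mathbb R^{p+1}$ be spanned by $(\beta^0/\sqrt n,\sigma_0)$ and the coordinate vectors in $S$. Its dimension is $s+1\le n$, where $s=|S|$. Put $\delta=e^{-x}(16KM)^{-n}/4$.

Suppose that $\|W\|\le M$ and that $\|W\nu\|\le\delta$ for some unit vector $\nu\in E$. Consider the points $z\nu+\nu'$ with $1/4\le z\le3/4$, $\nu'\in E\cap\nu^\perp$ and $\|\nu'\|\le\delta/M$. They fill at least a fraction $(\delta/M)^s/4$ of the unit ball of $E$. Each has length at least $1/4$, and its image under $W$ has length at most $2\delta$. By (\ref{eq:design}), a fixed point of length at least $1/4$ has such an image with probability at most $(16K\delta)^n$. By Fubini's theorem and Markov's inequality, the supposition has probability at most
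\[
4(M/\delta)^s(16K\delta)^n\le4(16KM)^n\delta=e^{-x}.
\]

\emph{The numerator.} We may now assume that $\|W\|\le M$ and that $\|W\nu\|\ge\delta\|\nu\|$ on $E$. The vector $(-h/\sqrt n,\sigma_0)$ lies within distance $\sqrt p\,v_S$ of $E$, so $\|y-X\beta\|\ge\delta R-2M\sqrt p\,v_S$. Let $B=4M\sqrt p/\delta$. If $Bv_S\le D$, then $D=R$ and $\|y-X\beta\|\ge\delta D/2$. In that case
\[
L/\tilde L\le\exp\{-(\delta D/4v_S)^2\}\le Bv_S/D .
\]
For all $(\beta,\sigma)$ we therefore have
\begin{equation}\label{eq:cutoff}
L\le\tilde L\min\{1,Bv_S/D\}\le2\log^2(eB)\,\tilde L\,w(v_S/D),
\end{equation}
and $\log(eB)\le Cn(1+x)\log(ep)$. Restricting the integral to $[D,2D]$ shows that
\[
D^{-n}w(v_S/D)\le C^n\int_D^\infty w(v_S/u)\,u^{-n-1}du .
\]

Let $\rho$ be the quantity in braces in (\ref{eq:reduce}). Combining (\ref{eq:anneal})--(\ref{eq:cutoff}) with the last display gives
\[
\E\,\Pi(\cA\mid y)\le3e^{-x}+e^{C(n+x)}\rho .
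\]
The choice $x=\log^+(1/\rho)/(C+1)$ proves (\ref{eq:reduce}).

It remains to check propriety. On $\{D\le u\}$ we have $v_S\le\|\beta^0\|+\sqrt n\,u$. By (\ref{eq:haar}), $N_\cA(u)$ is bounded on $u\ge\sigma_0$ even when $\cA$ is the whole space. The numerator bound then shows that $\int L\,d\Pi<\infty$ with probability at least $1-2e^{-x}$, for every $x$. \hfill$\Box$

\medskip\noindent{\em Proof of Proposition \ref{prop:mass}}. Let $\sigma\le u$. Proposition~\ref{prop:prior}(ii) at the points $(\sigma,|\beta|)$ and $(u,u\one)$, together with $\pi(\one)\ge C^{-p}$, gives
\[
m(\sigma,\beta)\le C^p\,\pi(\one\vee|\beta|/u)\;m(\sigma,|\beta|\wedge u).
\]
We have $1\vee|\beta_j^0|/u\le(1+|h_j|/u)(1\vee|\beta_j|/u)$. Parts (i) and (iii), applied one coordinate at a time, therefore give
\[
\pi(\one\vee|\beta|/u)\le\Psi(u)\prod_j(1+|h_j|/u)^H\le C^p\,\Psi(u)\,e^{\|h\|_1/2u}.
\]
Put $F(\beta)=w(v/u)\,m(\sigma,\beta)$. The factor $w(v/u)$ is unchanged when $|\beta|$ is replaced by $|\beta|\wedge u$, so
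\[
e^{-\|h\|_1/u}F(\beta)\le C^p\,\Psi(u)\,e^{-\|h\|_1/2u}F(|\beta|\wedge u).
\]

Now integrate one coordinate at a time. The region $|\beta_j|>u$ contributes at most $4u$ times the value of $F$ at $\beta_j=u$. That value is at most three times the value at any point with $u/2\le|\beta_j|\le u$. Hence
\[
\int e^{-\|h\|_1/2u}F(|\beta|\wedge u)\,d\beta\le13^p\int_{\|\beta\|_\infty\le u}F(\beta)\,d\beta .
\]
Integrating over $\sigma\le\delta u$ and rescaling by $u$ proves the first inequality. The properties of $J$ follow from (\ref{eq:haar}) and dominated convergence.

For the second inequality, let $B_j(\sigma)$ be the interval of length $\sigma$ that has the sign of $\beta^0_j$ (positive if $\beta_j^0=0$) and whose outer endpoint has magnitude $\sigma\vee|\beta_j^0|$. On the box $\prod_jB_j(\sigma)$ we have $\|h\|_\infty\le\sigma$ and $m(\sigma,\beta)\ge\sigma^{-p}\Psi(\sigma)$. If $\sigma\ge\sigma_0$, the box lies in $\{R\le\kappa\sigma\}$. Integrating over $\sigma\ge\sigma_0$ completes the proof. \hfill$\Box$

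\medskip\noindent{\em Proof of Theorem \ref{thm:threshold}}. We apply Proposition~\ref{prop:reduce} with the weight $w(v/u)$, where $v=v_\emptyset$. If $D\le u$, then $\sigma\le u$ and $\|h\|_1\le pu$. Proposition~\ref{prop:mass} and the monotonicity of $\Psi$ give
\begin{equation}\label{eq:NI}
N_\cA(u)\le C^n\Psi(u),\qquad I\ge n^{-1}z^{-n}\Psi(z)\quad\text{for every }z\ge\sigma_0 .
\end{equation}

\emph{Part (i).} Write $r=r_S$, and let $\tilde\beta$ equal $\beta^0$ on $S$ and zero elsewhere. For $u\ge r$, parts (i) and (iii) of Proposition~\ref{prop:prior} give
\[
\Psi(u)\le\pi(\one\vee|\tilde\beta|/u)\le(u/r)^{d(S)}\pi(\one\vee|\tilde\beta|/r)\le(u/r)^{d(S)}\Psi(r)\prod_{j\notin S}(1\vee|\beta_j^0|/r)^H .
\]
The product is at most $\exp(H\|\beta^0_{S^c}\|^2/r^2)\le e^{Hn}$. For $\cA=\{\|h\|>t\sqrt n\,r\}$ we have $N_\cA(u)=0$ when $u\le tr$. By (\ref{eq:NI}),
\[
I^{-1}\int_{\sigma_0}^\infty N_\cA(u)\,u^{-n-1}du\le C^n\int_t^\infty z^{-\Delta-1}dz=\frac{C^n}{\Delta\,t^\Delta}.
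\]
Since $\log^2(ep)\le C^n$, the result follows from (\ref{eq:reduce}).

\emph{Part (ii).} We may assume that $\mu=\mu_S>0$. Put $u_0=\mu/t$, $u_1=\mu/\sqrt t$ and $\cA=\{\|h\|\le\sqrt n\,u_0\}$. We split the integral in (\ref{eq:reduce}) at $u_1$.

First let $\sigma_0\le u\le u_1$; this range is empty unless $\mu\ge\sigma_0$. Apply Proposition~\ref{prop:prior}(ii) at $(u,u\one\vee|\beta^0|)$ and $(\mu,\mu\one)$. Together with monotonicity, it gives
\[
\Psi(u)\,\pi(\one)\le\Psi(\mu)\,\pi\big((\mu/u)^S\one\big).
\]
By Proposition~\ref{prop:prior}(iv), with a sufficiently small constant in place of $\eta$,
\[
\Psi(u)\le C^n(u/\mu)^{(1+\eta/2)n}\Psi(\mu).
\]
By (\ref{eq:NI}) with $z=\mu$, this range contributes at most $C^nt^{-\eta n/4}I$ to the integral.

Next let $u>u_1$, and let $F$ be as in the preceding proof. Fix $j\in S$, assume by symmetry that $x=\beta_j^0>0$, and let $\phi(z)$ be $F$ as a function of $\beta_j=z$ alone. Then $x\ge u_1$, and $\phi(z)\le9\phi(z')$ whenever $0<z/4\le z'\le z$. We claim that
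\begin{equation}\label{eq:anti}
\int e^{-|z-x|/u_0}\phi(z)\,dz\le C\,\frac{u_0}{u_1}\int e^{-|z-x|/u_1}\phi(z)\,dz .
\end{equation}
On $|z-x|\ge u_1/4$, the ratio of the two exponentials is at most $e^{-(u_1/u_0-1)/4}\le Cu_0/u_1$. On $|z-x|<u_1/4$, the value $\phi(z)$ is at most nine times the average of $\phi$ over $[x-u_1/2,\,x-u_1/4]$, and the exponential on the left has integral at most $2u_0$. This proves (\ref{eq:anti}).

The indicator of $\cA$ is at most $e^{p-\|h\|_1/u_0}$. Apply (\ref{eq:anti}) to each $j\in S$, and then increase all the exponential scales to $u$. Proposition~\ref{prop:mass} gives $N_\cA(u)\le C^nt^{-|S|/2}\Psi(u)$. By the lower bound on $I$ in the same proposition, this range contributes at most $C^nt^{-|S|/2}I$. Since $|S|\ge d(S)/H\ge n/H$, the result follows from (\ref{eq:reduce}). \hfill$\Box$

\medskip\noindent{\em Proof of Corollary \ref{cor:fixed}}. The statements about the posterior follow from Theorem~\ref{thm:threshold}, with $H$ enlarged if necessary and with $\eta=d(S)/n-1$ in part (ii).

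Suppose that $d(S)>n$, and let $\hat\beta$ be the posterior mean. Propositions~\ref{prop:reduce} and \ref{prop:mass} give $\E\,\Pi(\sigma\le\delta D\mid y)\le C^nJ(\delta)^c$. Theorem~\ref{thm:threshold}(ii) shows that $\E\,\Pi(D\le\delta\mid y)\to0$ as $\delta\to0$, uniformly in $\sigma_0$. We can therefore fix $\delta>0$ such that, for every $\sigma_0$, the event $\Pi(\sigma>\delta^2\mid y)\ge1/2$ has probability at least $1/2$.

Let $\sigma^2\Gamma$ be the prior covariance of $\beta$ given the scales, and put $T=y^\top(I_n+X\Gamma X^\top)^{-1}y$. Given $\Gamma$ and the data, $T/\sigma^2$ has a $\chi^2_n$ distribution, and $y^\top(y-X\beta)$ has mean $T$. Let $\chi>0$ be the lower quartile of $\chi_n^2$. On the event above, $\Pi(T>\delta^4\chi\mid y)\ge1/4$, and so
\[
y^\top(y-X\hat\beta)=\E[T\mid X,y]\ge\delta^4\chi/4 .
\]
If $\hat\beta$ were consistent as $\sigma_0\to0$, the left side would tend to zero in probability. This is a contradiction.

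For the Bayesian lasso with untruncated $\tau$, take $H=p+1$, so that $d(S)\le H|S|$ still holds. In the proof of Proposition~\ref{prop:prior}(iv), replace the infinite leaf slopes by $p+1$. This does not change the minimum cut. All other steps are unchanged, with constants that now depend on $p$. \hfill$\Box$

\medskip\noindent{\em Proof of Theorem \ref{thm:anyp}}. Write $U_j=\lambda_jZ_j$, $\omega=\tau\sigma$ and $r=r_S$. Let $g$ be the density of $U_j$ in case (a), and let $g=g_1$ in case (b). For $z,t\ge1$,
\begin{equation}\label{eq:potter}
c\,t^{-1-b-\eta}g(z)\le g(tz)\le C\,t^{-1}g(z).
\end{equation}
In case (b) this follows from Proposition~\ref{prop:logt}. In case (a), $zg(z)$ is positive and log-concave in $\log z$, with right slope $b$. This gives the upper bound, and also the stronger lower bound
\begin{equation}\label{eq:exact}
g(tz)\ge t^{-1-b}g(z)\qquad(z>0,\ t\ge1).
\end{equation}
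Define $\Psi_S(u)=\prod_{j\in S}g(1\vee|\beta_j^0|/u)$. By (\ref{eq:potter}),
\begin{equation}\label{eq:double}
\Psi_S(u)\le C^n(u/r)^{(1+b+\eta)s}\,\Psi_S(r)\qquad(u\ge r).
\end{equation}

\emph{The denominator.} In case (a), let $\zeta'=b/(\bar b+\eta)<b\wedge2$ and $\theta=\Lambda^{-1/\zeta'}$. In case (b), let $\theta=\Lambda^{-1/2}$ and restrict $\psi$ to $[\Lambda^{-1/\alpha}/2,\Lambda^{-1/\alpha}]$. In both cases, conditionally on $\psi$ if it is present,
\[
\E\min\{1,\theta^2U_j^2\}\le C/\Lambda,\qquad \Prb(|U_j|\le1)\ge c .
\]
Indeed, the expectation is at most $\theta^{\zeta'}\E|U_j|^{\zeta'}$ in case (a), and at most $\Prb(|\log\lambda_j|>1)+e^2\theta^2$ in case (b).

It follows that $\Prb(\theta|U_j|\le1)\ge e^{-C/\Lambda}$. Hence $\theta|U_j|\le1$ for all $j\notin S$ with probability at least $e^{-Cn}$. Given this event, Markov's inequality shows that $\theta^2\|U_{S^c}\|^2\le Cn$ with probability at least $1/2$.

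Restrict also to $r\le\sigma\le2r$ and $\theta/4\le\tau\le\theta/2$, so that $\theta r/4\le\omega\le\theta r$. The restrictions on the hyperparameters have prior mass at least $c\Lambda^{-C}$. For $j\in S$, put $z_j=1\vee|\beta_j^0|/r$, and let $B_j(r)$ be the interval from the proof of Proposition~\ref{prop:mass}. The conditional probability that $\beta_j\in B_j(r)$ is at least
\[
(r/\omega)\,g(z_jr/\omega)\ \text{ in case (a)},\qquad \psi^\alpha(r/\omega)\,g(z_jr/\omega)\ \text{ in case (b)}.
\]
By (\ref{eq:exact}) and (\ref{eq:potter}) respectively, both are at least $c\Lambda^{-\bar b-\eta}g(z_j)$. On the intersection of all these events, $R\le\kappa\sigma$ for a constant $\kappa$. Therefore
\begin{equation}\label{eq:Ilow}
I\ge C^{-n}\,r^{-n}\,\Lambda^{-(\bar b+\eta)s-C}\,\Psi_S(r).
\end{equation}

\emph{The numerator when $\tau\le1$.} Condition on the hyperparameters, and suppose that $\omega\le u$. Then
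\begin{equation}\label{eq:onecoord}
\E e^{-|h_j|/u}\le C\,g(1\vee|\beta_j^0|/u).
\end{equation}
To see this, rescale so that $u=1$, and write $x=\beta_j^0$. The region $|\beta_j|\le1$ contributes at most $1\wedge e^{1-|x|}\le Cg(1\vee|x|)$. At a point $z$ with $|z|>1$, Proposition~\ref{prop:logt} and (\ref{eq:potter}) bound the density of $\beta_j$ by
\[
Cg(z)\le C(1+|z-x|)^{1+b+\eta}g(1\vee|x|).
\]
Integrating against $e^{-|z-x|}$ proves (\ref{eq:onecoord}).

If $D\le u$ and $u\ge r$, then $\omega\le u$, $\|h_S\|_1\le nu$ and $\|\beta_{S^c}\|\le2\sqrt n\,u$. The weight $w(v_S/u)$ does not involve $\beta_S$. We integrate out $\beta_S$ using (\ref{eq:onecoord}), and then apply (\ref{eq:haar}) with $z=2\sqrt n$. This gives
\begin{equation}\label{eq:Nup}
N_\cA(u)\le C^n\,\Psi_S(u)\qquad(u\ge r).
\end{equation}
Take $\cA=\{\|h\|>t\sqrt n\,r\}$, so that only $u>tr$ contributes to (\ref{eq:reduce}). Since $\log^2(ep)\le C^n\Lambda$, the theorem follows from (\ref{eq:double}), (\ref{eq:Ilow}) and (\ref{eq:Nup}).

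\emph{Untruncated $\tau$ in case (a).} Let $\zeta=b\wedge2=b/\bar b$, and define, now for arbitrary $\theta>0$,
\[
Q(\theta)=\Prb(\theta\|U_{S^c}\|\le2\sqrt n),\qquad \varphi(\theta)=\E e^{-\theta^2U_1^2}.
\]
For $\theta\le1$, (\ref{eq:exact}) gives $1-\varphi(\theta)\ge c\max\{\theta^2,\Prb(|U_1|>1/\theta)\}\ge c\theta^\zeta$. For large $\theta$, $\varphi$ decays at least as a power, because $|U_1|$ has a finite negative moment. By continuity, $\varphi(\theta)\le(1+\theta^\zeta)^{-c}$ for all $\theta>0$. Markov's inequality then gives
\[
Q(\theta)\le e^{4n}(1+\theta^\zeta)^{-c(p-s)} .
\]
Bernoulli's inequality gives $(1+z)^N\ge(Nz/k')^{k'}$ for $N\ge k'>0$. We apply it with $N=c(p-s)$ and $k'=k/\zeta$. For a constant $\Lambda_0$ and all $\Lambda\ge\Lambda_0$, we obtain
\begin{equation}\label{eq:Q}
\sup_{\theta>0}\theta^kQ(\theta)\le C^n\Lambda^{-k/\zeta}\qquad\big(0\le k\le(b+1)n\big).
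\end{equation}

If $\Lambda<\Lambda_0$, the theorem follows from Theorem~\ref{thm:threshold}(i), because $d(S)\le(1+b)s$. Otherwise we need only add the region $\sigma\le u<\omega$ to the proof of (\ref{eq:Nup}). Its prior mass is $\E\log^+\tau<\infty$. Put $\theta=\omega/u>1$. By (\ref{eq:exact}), the density of $\omega U_j$ is at most $\theta^b$ times that of $uU_j$. The conditional probability of $\{D\le u\}$ is therefore at most $C^n\Psi_S(u)\,\theta^{bs}Q(\theta)$. By (\ref{eq:Q}), the bound (\ref{eq:Nup}) still holds.

\emph{Untruncated $\psi$ in case (b).} The bound (\ref{eq:Ilow}) is unaffected. Any symmetric unimodal density is at most $1/(2|z|)$ at $z$. The proof of (\ref{eq:onecoord}) therefore gives, for every $\psi$, the bound $C/(1\vee|\beta_j^0|/u)$. By Proposition~\ref{prop:logt}, (\ref{eq:Nup}) holds with the additional factor $\log^{(\alpha+1)s}(e+\|\beta^0\|_\infty/r)$, which proves the last assertion. \hfill$\Box$

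\medskip\noindent{\em Proof of Theorem \ref{thm:exponent}}. In this proof the constants may also depend on $q$ and $\gamma$.

\emph{Upper bounds in (ii) and (iii).} Let $\hat\beta$ be the posterior median, and suppose that $\Pi(\|h\|\le z\mid y)\ge3/4$. For each $j$, the event $\{\|h\|\le z,\ |h_j|\ge|\hat\beta_j-\beta_j^0|\}$ has posterior probability at least $1/4$. Summing the posterior expectations of $h_j^2\,1\{\|h\|\le z\}$ gives $\|\hat\beta-\beta^0\|\le2z$.

Apply Theorem~\ref{thm:anyp} with $t=\Lambda^\gamma/2$ and a set $S$ of size $s$ that contains the support. If $\gamma\{1-(1+b)q\}>\bar bq$ and $\eta$ is small, the resulting bound is at most $C^n\Lambda^{-cn}$. This tends to zero uniformly in $\beta^0$ and $\sigma_0$.

\emph{Lower bound in (iii).} Fix $\gamma>0$ with $\gamma\{1-(1+b)q\}_+<\bar bq$. Take $\sigma_0=1$ and $A=\Lambda^\gamma$. Let $\beta^0$ equal $A$ on a set $S$ of size $s$ and zero elsewhere. With $\zeta=b/\bar b$ as above, choose $b'\in(0,b)$ and $\delta\in(0,1/8)$ such that $b\delta<1/2$ and
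\begin{equation}\label{eq:choice}
\gamma\{1-(1+b')(1-\delta)q\}_+<b'(1-\delta)q/\zeta .
\end{equation}
Let $\cA$ be the event that $\beta_j\ge A/2$ for at least $\delta s$ indices $j\in S$. We will show that $\E\,\Pi(\cA\mid y)\to0$. This implies
\[
\sum_{j\in S}\Pi(\beta_j\ge A/2\mid y)\le\delta s+o_P(s).
\]
With probability tending to one, at least half of the medians in $S$ are then at most $A/2$, so that $\|\hat\beta-\beta^0\|\ge c\sqrt n\,\Lambda^\gamma$. The exponent is therefore at least $\gamma$.

The bound (\ref{eq:Ilow}) for the empty set gives $I\ge C^{-n}A^{-n}\Lambda^{-C}$. For the numerator we use $w\le1$ and the bound $g(z)\le C|z|^{-1-b'}$, which holds for all $z\neq0$. Put
\[
k_1=\lceil(1-\delta)s\rceil,\qquad k_2=\lceil\delta s\rceil,\qquad u_*=\tfrac12A\sqrt{\delta s/n},\qquad \theta=\omega/u .
\]
If $D\le u\le u_*$, then at least $k_1$ coordinates in $S$ satisfy $\beta_j\ge A/2$. There are at most $2^s$ ways to choose them. Each has conditional density at most $C\omega^{b'}A^{-1-b'}$ in this range, and together they lie in a ball of volume at most $e^n(2u)^{k_1}$. Hence
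\[
\Pi(D\le u\mid\sigma,\tau)\le C^n(u/A)^{(1+b')k_1}\,\theta^{b'k_1}Q(\theta)\qquad(u\le u_*).
\]
For larger $u$ we use $\Prb(\omega U_j\ge A/2)\le C(\omega/A)^{b'}$, which gives
\[
\Pi(\cA\cap\{D\le u\}\mid\sigma,\tau)\le C^n(u/A)^{b'k_2}\,\theta^{b'k_2}Q(\theta).
\]

The image of the prior under $\theta$ is $d\theta/\theta$. Split the integral at $\theta=1$ and apply (\ref{eq:Q}) with exponents $k-1$ and $k+1$. For $k=b'k_1$ or $k=b'k_2$, and $n$ large, this gives $\int_0^\infty\theta^kQ(\theta)\,d\theta/\theta\le C^n\Lambda^{-(k-1)/\zeta}$. Since $u_*\asymp A$ and $b'k_2\le n-1$ for large $n$, we obtain
\[
I^{-1}\int_1^\infty N_\cA(u)\,u^{-n-1}du\le C^n\Lambda^C\Big(A^{\{n-(1+b')k_1\}_+}\Lambda^{-b'k_1/\zeta}+\Lambda^{-b'k_2/\zeta}\Big).
\]
By (\ref{eq:choice}), this is at most $C^n\Lambda^{-cn}$. Proposition~\ref{prop:reduce} now shows that $\E\,\Pi(\cA\mid y)\to0$.

\emph{Part (i).} Fix $0<\gamma<q/(1-q)$, and again take $\sigma_0=1$ and $A=\Lambda^\gamma$. Form $s$ disjoint blocks of $M=\lfloor p/s\rfloor\ge\Lambda/2$ coordinates. In block $i$ choose a coordinate $J_i$ uniformly, and give it the value $AG_i$ with $G_i$ standard normal. All choices are independent, and all other coefficients are zero.

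Each $y_i$ has variance $1+sA^2/n\le2A^2$, and $y$ is Gaussian given $X$ and $J=(J_1,\dots,J_s)$. The normal distribution maximises entropy for a given variance, so the mutual information between $J$ and $(X,y)$ is at most
\[
\frac n2\log(2A^2)-\frac12\E\log\det(I_s+A^2X_J^\top X_J)\le(n-s)\log A+Cn .
\]
Here we used $\E\log\det(X_J^\top X_J)=\sum_{i=0}^{s-1}\E\log(\chi^2_{n-i}/n)\ge-Cn$. For some $\delta>0$ and all large $n$, the information is thus at most $(1-3\delta)s\log M$.

Given any estimator $\hat\beta$, let $\hat J_i$ maximise $|\hat\beta_j|$ over block $i$. Since the $J_i$ are independent, the sum of their individual mutual informations with $(X,y)$ is at most that of $J$. Fano's inequality in each block shows that the expected number of blocks with $\hat J_i\ne J_i$ is at least $2\delta s$ for large $n$. Hence, with probability at least $\delta$, there are at least $\delta s$ such blocks.

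Each such block contributes at least $A^2G_i^2/2$ to the squared error. With probability tending to one, fewer than $\delta s/2$ of the $|G_i|$ are below $\delta/2$. Thus $\|\hat\beta-\beta^0\|\ge c\sqrt n\,\Lambda^\gamma$ with probability at least $\delta-o(1)$ under this prior, and hence for some $s$-sparse $\beta^0$. This proves (i), which also gives the lower bound in (ii). \hfill$\Box$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bhadra, A., Datta, J., Polson, N. G. and Willard, B. (2017). The horseshoe+ estimator of ultra-sparse signals. \emph{Bayesian Analysis} 12, 1105--1131.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Statist.} 2, 1281--1299.

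Cohen, A., Dahmen, W. and DeVore, R. (2009). Compressed sensing and best $k$-term approximation. \emph{J. Amer. Math. Soc.} 22, 211--231.

Donoho, D. L., Maleki, A. and Montanari, A. (2011). The noise-sensitivity phase transition in compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 6920--6941.

Donoho, D. L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22, 1--53.

Fern\'andez, C. and Steel, M. F. J. (1999). Multivariate Student-$t$ regression models: pitfalls and inference. \emph{Biometrika} 86, 153--167.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.

Ghosh, P. and Chakrabarti, A. (2017). Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. \emph{Bayesian Analysis} 12, 1133--1161.

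Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

Hunt, B. R. and Kaloshin, V. Y. (1997). How projections affect the dimension spectrum of fractal measures. \emph{Nonlinearity} 10, 1031--1046.

Jalali, S. and Poor, H. V. (2017). Universal compressed sensing for almost lossless recovery. \emph{IEEE Trans. Inform. Theory} 63, 2933--2953.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{J. Multivariate Anal.} 10, 467--498.

Kent, J. T. and Tyler, D. E. (1991). Redescending $M$-estimates of multivariate location and scatter. \emph{Ann. Statist.} 19, 2102--2119.

Nagano, Y. and Hukushima, K. (2022). Phase transition in compressed sensing with horseshoe prior. arXiv:2205.08222.

Polson, N. G. and Scott, J. G. (2010). Shrink globally, act locally: sparse Bayesian regularization and prediction. In \emph{Bayesian Statistics 9}. Oxford University Press.

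Reeves, G. and Gastpar, M. (2013). Approximate sparsity pattern recovery: information-theoretic lower bounds. \emph{IEEE Trans. Inform. Theory} 59, 3451--3465.

Schmidt, D. F. and Makalic, E. (2018). Log-scale shrinkage priors and adaptive Bayesian global-local shrinkage estimation. arXiv:1801.02321.

Song, Q. and Liang, F. (2017). Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964.

van der Pas, S., Salomond, J.-B. and Schmidt-Hieber, J. (2016). Conditions for posterior contraction in the sparse normal means problem. \emph{Electron. J. Statist.} 10, 976--1000.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Statist.} 6, 38--90.

Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

Wipf, D. P. and Rao, B. D. (2004). Sparse Bayesian learning for basis selection. \emph{IEEE Trans. Signal Process.} 52, 2153--2164.

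Wu, Y. and Verd\'u, S. (2012). Optimal phase transitions in compressed sensing. \emph{IEEE Trans. Inform. Theory} 58, 6241--6263.

Xu, Z., Schmidt, D. F., Makalic, E., Qian, G. and Hopper, J. L. (2016). Bayesian grouped horseshoe regression with application to additive models. In \emph{AI 2016: Advances in Artificial Intelligence}. Springer.

\endgroup
\end{document}
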